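# On the Generic Learning Curves of Revenue Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of an auction-design algorithm records its expected loss on one fixed valuation distribution as the number of samples $n$ grows. Hanneke, Kalavasis, Moran and Velegkas proved that, even for one buyer with bounded values, no prescribed rate faster than $n^{-1/2}$ can be guaranteed. We show that this barrier requires a coincidence between the distribution and the seller's cost. For any number $k$ of independent buyers, any bounded distributions and any downward-closed feasibility constraint, the empirical Myerson auction has learning curve $O(n^{-2/3})$ at *almost every* vector of service costs. No faster rate can be guaranteed.

We also determine the worst-case Hausdorff dimension of the set of costs at which each slower exponent fails. For one buyer whose values lie in a closed set of packing dimension $d>0$, the optimal exponent at almost every cost is $(1+d)/(1+2d)$. Finally, when costs are perturbed by uniform noise of width $\sigma$, the sample complexity of single-item auctions for small error $\varepsilon$ drops from $\widetilde\Theta(k\varepsilon^{-2})$ to $\Theta(k\varepsilon^{-3/2}\sigma^{-1/2})$.

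## 1 Introduction

A seller who designs her auction from past bids wants to know how quickly more data will close the gap to the optimal auction. For general bounded valuations, the accepted answer is $n^{-1/2}$. This is the worst-case rate in the PAC model of Cole and Roughgarden [CR14, GHZ19]. Faster rates are known under shape restrictions, such as a monotone hazard rate [HMR15].

A PAC lower bound may use a different distribution for each sample size, while an actual seller faces a single market. Hanneke, Kalavasis, Moran and Velegkas [HKMV26] therefore studied the *learning curve* on a fixed distribution. They found that the square-root barrier survives: for every algorithm and every $R(n)=o(n^{-1/2})$, some distribution on $[0,1]$ forces a gap of at least $R(n)$ infinitely often. They also showed that discrete supports allow much faster rates, and they left the case of several buyers open.

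Fixing the distribution makes another question possible. A seller usually has a known cost of serving each buyer, which the literature normalizes to zero. *For how many costs can one fixed market be hard?*

The answer is very few. Slow learning requires a nearly flat profit curve near its maximum, so many buyers must have a virtual value very close to the cost. A distribution has only one unit of mass and cannot concentrate near every cost. We turn this observation into tight rates for general auction environments, with no regularity or smoothness assumptions.

### 1.1 Learning Curves with Costs

There are $k$ buyers with independent values $v_i\sim D_i$ in $[0,1]$, and $D=D_1\times\dots\times D_k$. The seller may serve any set in a family $\mathcal F\subseteq 2^{[k]}$ that is closed under taking subsets and contains all singletons. The *rank* $r$ is the largest size of a feasible set, so $r=1$ for a single item.

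Serving buyer $i$ costs $c_i\ge0$. A *mechanism* is a possibly randomized auction that is dominant-strategy truthful and individually rational and has nonnegative payments. Its *profit* is its expected revenue minus its expected cost. We write $\mathrm{opt}(D,c)$ for the supremum of this profit.

**Definition (Learning Curve).** A learner $\mathcal A$ maps $c$ and $n$ independent samples from $D$ to a mechanism. It may be randomized and is jointly measurable. Its learning curve is
$$\epsilon_n(\mathcal A,D,c)=\mathrm{opt}(D,c)-\mathbb E[\text{profit of the learned mechanism}].$$
Its set of *$\alpha$-slow costs* is
$$\mathrm{Slow}_\alpha(\mathcal A,D)=\{c\in\mathbb R_+^k:\ \limsup_n n^{\alpha}\epsilon_n(\mathcal A,D,c)=\infty\}.$$

The model of [HKMV26] is the case $k=1$, $c=0$. Our learner is the *empirical Myerson auction* $\mathrm{EM}$, the optimal auction for the product of the empirical marginals (Section 3.3). For one buyer it is empirical profit maximization.

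### 1.2 Main Results

**Result I.** Our main theorem identifies the rate that holds for every distribution at almost every cost.

**Theorem 1 (Generic Rate).** Fix any $k$ and $\mathcal F$.

1. For every $D$ and Lebesgue-almost every $c\in\mathbb R_+^k$,
$$\epsilon_n(\mathrm{EM},D,c)=O(n^{-2/3}).$$
2. For every learner $\mathcal A$ and every positive $R(n)=o(n^{-2/3})$, there is a single $D$ such that $\limsup_n\epsilon_n(\mathcal A,D,c)/R(n)=\infty$ for almost every $c\in[0,1/4]^k$.

The distributions may have atoms, singular parts and infinitely many ironed intervals. A cost acts as a translation of a buyer's values, so the theorem also says that the hard instances meet every family of translates in a null set.

For one buyer, boundedness can be dropped.

**Corollary 2 (Unbounded Support).** There is a single-buyer learner with the following property. For every distribution on $\mathbb R_+$ with finite optimal revenue, its learning curve is $O(n^{-2/3})$ at almost every cost for which a finite optimal price exists.

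**Result II.** We next measure the exceptional set. For $1/2<\alpha<1$, put
$$\beta(\alpha)=\frac{2\alpha-1}{1-\alpha},\qquad\text{so that}\qquad \alpha=\frac{1+\beta}{2+\beta}.$$

**Theorem 3 (Exceptional Costs).** For every $k$, every $\mathcal F$ and every $\alpha\in(1/2,2/3]$,
$$\min_{\mathcal A}\ \sup_D\ \dim_H\mathrm{Slow}_\alpha(\mathcal A,D)=k-1+\beta(\alpha).$$
The minimum is attained by $\mathrm{EM}$ for all these $\alpha$ at once.

In particular, for one buyer, the costs at which $\mathrm{EM}$ attains no exponent above $1/2$ form a set of Hausdorff dimension zero.

**Result III.** At zero cost, [HKMV26] obtain nearly exponential rates for discrete supports and square-root rates for intervals. At generic costs there is a continuum of rates, determined by one geometric invariant of the support.

**Theorem 4 (Geometry of the Support).** Let $k=1$, let $X\subseteq[0,1]$ be closed with packing dimension $d>0$, and let $1/2<\alpha<1$. Then
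$$\min_{\mathcal A}\ \sup_{D:\,D(X)=1}\dim_H\mathrm{Slow}_\alpha(\mathcal A,D)=\min\{1,\ d\,\beta(\alpha)\},$$
and $\mathrm{EM}$ attains the minimum. If $d\,\beta(\alpha)>1$, then for every learner some $D$ on $X$ has a slow set of positive Lebesgue measure. Hence the supremum of the exponents achievable on $X$ at almost every cost is
$$\frac{1+d}{1+2d}.$$

For the middle-thirds Cantor set, this exponent is $\ln 6/\ln 12\approx0.721$.

**Result IV.** After averaging over a small perturbation of the costs, the improvement is uniform over all distributions.

**Theorem 5 (Smoothed Sample Complexity).** There are absolute constants $C,c_0>0$ such that the following holds. Let $0<\sigma\le1/4$ and $\bar c\in\mathbb R_+^k$, and let $c$ be uniform on $\bar c+[0,\sigma]^k$.

1. For all $D$ and $n$,
$$\mathbb E_c\,\epsilon_n(\mathrm{EM},D,c)\le C\,r^{7/3}(k/n)^{2/3}\sigma^{-1/3}.$$
2. For a single item, $\bar c=0$ and $n\ge512k/\sigma^2$, every learner $\mathcal A$ has a $D$ with
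$$\mathbb E_c\,\epsilon_n(\mathcal A,D,c)\ge c_0(k/n)^{2/3}\sigma^{-1/3}.$$

**Comparison with PAC Results.** For one item and values in $[0,1]$, the worst-case sample complexity is $\widetilde\Theta(k\varepsilon^{-2})$ [GHZ19]. By Theorem 5, the smoothed sample complexity is $\Theta(k\varepsilon^{-3/2}\sigma^{-1/2})$ once $\varepsilon$ is below a small constant multiple of $\sigma$. The exponent $3/2$ is the one obtained in [HMR15] for a single buyer with a monotone hazard rate. Here it holds for arbitrary bounded distributions and any number of buyers.

### 1.3 Technical Overview

#### 1.3.1 Lower Bound Constructions

We use finitely supported *staircase* distributions, in which support points and virtual values can be prescribed separately. Suppose a support point is followed by a gap of length $\delta$. Moving its virtual value by $t$ is hard to detect with $1/(\delta t^2)$ samples. It also causes a loss of order $\delta t$ on an interval of costs of length $t$.

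Covering an $s$-dimensional set of costs takes about $t^{-s}$ such gadgets. A $d$-dimensional support has room for about $\delta^{-d}$ of them. Equating the two counts gives the exponent $(d+s)/(2d+s)$. We repeat the construction at infinitely many scales to obtain one hard distribution.

#### 1.3.2 Algorithmic Constructions and Analyses

Empirical virtual values need not be uniformly accurate. We prove a bound at each fixed level instead. The probability that a fresh buyer has a virtual value near that level, and that this value is misestimated by $s$, is $O(1/(ns^2))$.

With many buyers, any misallocation can be blamed on one buyer. The level at which her error matters is determined by the *other* buyers, so it is independent of her data. This avoids a union bound over auctions. A second loss arises when a learned threshold falls inside an ironed interval, and we control it by the same argument applied to a perturbed auction.

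The resulting inequality (Theorem 10) bounds the learning curve by the probability of a near-tie in virtual surplus. A covering argument shows that near-ties are rare at most costs.

### 1.4 Takeaways and Open Questions

For bounded independent values, the generic exponent of revenue maximization is $2/3$, and the standard algorithm attains it without tuning. Theorem 1 makes no promise about any particular cost, and the lower bound of [HKMV26] shows that it cannot.

**The Endpoint.** We exclude every prescribed rate $o(n^{-2/3})$. We do not know whether some learner achieves a distribution-dependent $o(n^{-2/3})$ rate at almost every cost.

**Tails and Rank.** Our results for several buyers assume bounded values. The weakest sufficient tail condition is open, as is the optimal dependence on $r$ in Theorem 5.

### 1.5 Related Work

**Revenue Maximization.** Versions of the empirical Myerson auction are analyzed in [CR14, DHP16, GN17, GHZ19]. Rates faster than $n^{-1/2}$ for a single price are known under hazard-rate or curvature assumptions [HMR15, CLSW21, DLS26]. They are instances of cube-root asymptotics [KP90]. Smoothed analysis [ST04] has been applied to auctions by smoothing the values [PSW19, DHZ23]. We perturb only the $k$ costs, once, and leave the value distributions arbitrary.

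**Learning Curves.** Universal rates for classification are characterized in [BHM+21, HM26]. The closest work is [HKMV26]. From it and [AL98] we take the plan of repeating a finite-sample gadget at infinitely many scales.

**Techniques.** Our near-tie probability plays the role of the margin condition of [MT99]. Passing between virtual values and optimal prices is the switching device of monotone estimation [Gro85]. The independence of a buyer's critical level from her own weight is the idea behind the isolation lemma [MVV87, BV06].

## 2 Roadmap

Section 3 fixes notation, and Section 4 proves the estimates for one buyer. Section 5 proves the upper bounds in Theorems 1, 3 and 4, together with Corollary 2. Section 6 proves the matching lower bounds. Section 7 proves Theorem 5. The letter $C$ denotes absolute constants that may change between occurrences.

## 3 Formal Definitions

### 3.1 Dimensions

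We use the following standard notions and facts [Fal14].

The upper box dimension of a bounded set is $\limsup_{\delta\to0}\log P_\delta/\log(1/\delta)$, where $P_\delta$ is the largest size of a $\delta$-separated subset. The packing dimension $\dim_P X$ is the infimum of those $d$ for which $X$ is a countable union of sets of upper box dimension at most $d$. It is at most the upper box dimension. For both Hausdorff and packing dimension, the dimension of a countable union is the supremum of the dimensions.

For $s\in(0,1]$, every open interval carries a probability measure that gives mass $O(t^s)$ to intervals of length $t$ and whose support is covered by $O(t^{-s})$ such intervals. We call such a measure *$s$-regular*. For $s=1$ we take the uniform measure.

The mass distribution principle says that if a measure gives mass $O(t^s)$ to all balls of radius $t$, then every set of positive measure has Hausdorff dimension at least $s$.

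### 3.2 Virtual Values

Fix one buyer. A price is an element of $[0,1]\cup\{\infty\}$. For a cost $w\ge0$, write
$$S(p)=\Pr[v\ge p],\qquad \pi_w(p)=(p-w)S(p),\qquad \pi_w(\infty)=0.$$
By upper semicontinuity on $[w,1]$, the function $\pi_w$ has a largest maximizer $p(w)$. Let $\pi^*(w)$ be the maximum and let $q(w)=S(p(w))$.

Comparing the optimality conditions at two costs shows that $q$ is nonincreasing and $p(\cdot)$ is nondecreasing. The function $\pi^*$ is convex with subgradient $-q$, and it vanishes for $w\ge1$. Therefore $\pi^*(w)=\int_w^\infty q$.

The positive part of Myerson's ironed virtual value is
$$\varphi(v)=\int_0^1\mathbf 1\{v\ge p(w)\}\,dw\ \in[0,1].$$
For $w\ge0$, monotonicity gives
$$\varphi(v)>w\ \Longrightarrow\ v\ge p(w)\ \Longrightarrow\ \varphi(v)\ge w.\tag{1}$$

Since $q$ is nonincreasing,
$$\mathbb E[\varphi(v)\mathbf 1\{v\ge p\}]=\int_0^1\min\{S(p),q(w)\}\,dw=\min_{w\ge0}\big(wS(p)+\pi^*(w)\big).$$
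Thus the *ironing loss* of a price $p$ satisfies
$$g(p):=\mathbb E[\varphi(v)\mathbf 1\{v\ge p\}]-\pi_0(p)=\min_{w\ge0}\big(\pi^*(w)-\pi_w(p)\big)\ \ge\ 0.\tag{2}$$

Hats denote the same objects for the empirical distribution. A price is *empirically optimal for $w$* if it maximizes $\hat\pi_w$ and is either a sample point or $\infty$. Every such price is at least $w$, and $\hat p(w)$ is one of them.

### 3.3 The Empirical Myerson Auction

For $z\in\mathbb R^k$, write $z[T]=\sum_{i\in T}z_i$ and $\Phi(z)=\max_{T\in\mathcal F}z[T]$. Fix an order on $\mathcal F$ that lists smaller sets first, and let $\mathrm{Best}(z)$ be the first maximizer. Define the *critical level* and the *margin* of buyer $i$ by
$$W_i(z)=\max_{T\not\ni i}z[T]-\max_{T\ni i}z[T\setminus\{i\}],\qquad m_i(z)=z_i-W_i(z),$$
where $T$ ranges over $\mathcal F$.

The level $W_i$ is nonnegative and does not depend on $z_i$. Buyer $i$ belongs to $\mathrm{Best}(z)$ if $m_i(z)>0$, and does not if $m_i(z)<0$. Moreover,
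$$\Phi(z)-z[T]\ge|m_i(z)|\quad\text{if $T\in\mathcal F$ and $\mathrm{Best}(z)$ disagree on $i$.}\tag{3}$$

> **Empirical Myerson Auction**
>
> 1. Compute $\hat\varphi_i$ from the $n$ samples of buyer $i$.
> 2. On bids $v$, set $\hat z_i=\hat\varphi_i(v_i)-c_i$ and serve $\hat T=\mathrm{Best}(\hat z)$.
> 3. Charge each served buyer her smallest winning bid.

From now on, $v\sim D$ is independent of the samples and $z_i=\varphi_i(v_i)-c_i$. Because $D$ is a product distribution, the pairs $(z_i,\hat z_i)$ are independent across buyers.

The next lemma is Myerson's accounting [Mye81] in this notation.

**Lemma 6.**

1. A mechanism that serves the random set $T$ has profit at most $\mathbb E\,z[T]$.
2. $\mathrm{EM}$ serves buyer $i$ exactly when $v_i\ge\tau_i$, where $\tau_i$ does not depend on $v_i$ and is empirically optimal for $w_i=c_i+W_i(\hat z)$. In particular, it is truthful and has nonnegative profit. Moreover,
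$$\epsilon_n(\mathrm{EM},D,c)\le\mathbb E\big[\Phi(z)-z[\hat T]\big]+\sum_i\mathbb E\,g_i(\tau_i).\tag{4}$$
3. If $D$ has finite support, then $\mathrm{opt}(D,c)=\mathbb E\,\Phi(z)$.

*Proof.* *Part 1.* Fix the other bids. By Myerson's characterization, buyer $i$'s allocation probability and expected payment are those of a mixture of rules "serve at price $p$ if $v_i\ge p$" and "serve at price $p$ if $v_i>p$". By (2), a rule of the first kind collects at most $\mathbb E[\varphi_i(v_i)\mathbf 1\{i\text{ is served}\}]$. The same holds for the second kind, by taking a limit of prices from above. Now sum over buyers and subtract the costs.

*Part 2.* Depending on the tie-breaking order, buyer $i$ wins either on $\{\hat\varphi_i>w_i\}$ or on $\{\hat\varphi_i\ge w_i\}$. The second case requires $w_i>0$, since smaller sets come first.

The function $\hat p_i(\cdot)$ takes finitely many values. So these two sets are $\{v_i\ge\hat p_i(w_i+)\}$ and $\{v_i\ge\hat p_i(w_i-)\}$. By continuity in the cost, both one-sided limits are empirically optimal for $w_i$.

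By the definition of $g_i$, the expected profit is $\mathbb E\,z[\hat T]-\sum_i\mathbb E\,g_i(\tau_i)$. Part 1 gives $\mathrm{opt}\le\mathbb E\,\Phi(z)$, and (4) follows.

*Part 3.* Repeat Part 2 with the true distributions in place of the empirical ones. Each $\tau_i$ is then optimal for some cost, so $g_i(\tau_i)=0$ by (2). ∎

## 4 Localized Estimates for One Buyer

The first lemma compares an empirically optimal price with a fixed reference price.

**Lemma 7 (Localization).** Fix $w\ge0$, a price $p_0$ and $t\in(0,1]$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C/(nt)$ such that every $\tau$ that is empirically optimal for $w$ satisfies
$$\pi_w(p_0)-\pi_w(\tau)\le t\,|S(\tau)-S(p_0)|+Z.$$

*Proof.* Let $q_0=S(p_0)$. Since $\pi_w(\tau)\ge0$, we may assume $q_0>0$. By the quantile transform, $\hat S(p)=G(S(p))$, where $G$ is the empirical distribution function of $n$ uniform variables. Put $\xi(u)=G(u)-u$ and
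$$\chi=\frac{\xi(q_0)^2}{q_0},\qquad \Delta=\sup_{u\in[0,1]}\Big(|\xi(u)-\xi(q_0)|-\frac t4|u-q_0|\Big).$$
Then $\mathbb E\chi\le1/n$, and $\mathbb E\Delta\le C/(nt)$ by Lemma 13 in the appendix. We take $Z=2\Delta+4\chi/t$.

Write $u=S(\tau)$, $A=\pi_w(\tau)$ and $A_0=\pi_w(p_0)$. We may assume $A<A_0$, and then $0\le A\le\min\{u,q_0\}$. If $G(q_0)<q_0/2$, then $A_0-A\le q_0\le4\chi$ and we are done.

Otherwise $p_0$ has positive empirical profit, so $u>0$. Empirical optimality reads $AG(u)/u\ge A_0G(q_0)/q_0$. Hence
$$\frac{A_0-A}{2}\le A\Big(\frac{G(u)}u-\frac{G(q_0)}{q_0}\Big)=\frac Au\Big(\xi(u)-\xi(q_0)-(u-q_0)\frac{\xi(q_0)}{q_0}\Big).$$
We have $A/u\le1$ and
$$\frac Au|u-q_0|\le\min\{|u-q_0|,\,q_0\}\le\sqrt{q_0|u-q_0|}.$$
Therefore
$$\frac{A_0-A}{2}\le|\xi(u)-\xi(q_0)|+\sqrt{\chi|u-q_0|}\le\Delta+\frac t2|u-q_0|+\frac\chi t.\qquad∎$$

We now write $\varphi=\varphi(v)$ and $\hat\varphi=\hat\varphi(v)$. Probabilities are over both the samples and the fresh value $v$.

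**Lemma 8 (Errors at a Fixed Level).** Let $w\in\mathbb R$ and $s>0$.

1. We have
$$\Pr[\varphi>w+s,\ \hat\varphi<w]+\Pr[\varphi<w-s,\ \hat\varphi>w]\le \frac C{ns^2}.$$
2. For $\lambda\ge1$,
$$\Pr\Big[|\varphi-w|>s,\ \ |\hat\varphi-\varphi|\ge\frac{|\varphi-w|}\lambda\Big]\le \frac{C\lambda^3}{ns^2}.$$
3. If $w\ge0$, $t\in(0,1]$, and $\tau$ is a function of the samples that is empirically optimal for $w$, then
$$\mathbb E\,g(\tau)\le2t\Pr[v\ge\tau,\ \hat\varphi\le w+3t]+\frac C{nt}.$$

*Proof.* *Part 1.* Both events are empty unless $w,s\in(0,1)$. Let $\tau=\hat p(w)$.

For the first event take $p_0=p(w+s)$. By (1), the event implies $p_0\le v<\tau$. Given the samples, it therefore has probability at most $x=(S(p_0)-S(\tau))^+$. When $x>0$, optimality of $p_0$ at cost $w+s$ and Lemma 7 with $t=s/2$ give
$$sx\le\pi_w(p_0)-\pi_w(\tau)\le sx/2+Z.$$
Thus $\mathbb Ex\le2\mathbb EZ/s\le C/(ns^2)$.

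The second event requires $w>s$. The same argument applies with $p_0=p(w-s)$ and $x=(S(\tau)-S(p_0))^+$.

*Part 2.* Suppose $\varphi\in[u,u+h]$ and $|\hat\varphi-\varphi|\ge4h$. Then one of the events in Part 1 occurs, with separation $h$ and level $u+3h$ or $u-2h$. This has probability at most $C/(nh^2)$.

For $j\ge0$, cover the shell $2^js<|\varphi-w|\le2^{j+1}s$ by $O(\lambda)$ intervals of length $h=2^js/(4\lambda)$. The shell contributes at most $C\lambda^3/(n4^js^2)$. Now sum over $j$.

*Part 3.* Take $p_0=p(w+t)$. By (2) and Lemma 7,
$$\begin{aligned}g(\tau)&\le\pi_{w+t}(p_0)-\pi_{w+t}(\tau)\\&=\pi_w(p_0)-\pi_w(\tau)+t\big(S(\tau)-S(p_0)\big)\\&\le2t\big(S(\tau)-S(p_0)\big)^++Z.\end{aligned}$$
The expectation of the positive part is $\Pr[\tau\le v<p_0]$, and $v<p_0$ implies $\varphi\le w+t$. By Part 1, $\Pr[\varphi\le w+t,\ \hat\varphi>w+3t]\le C/(nt^2)$. The claim follows. ∎

## 5 Universal Upper Bounds

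### 5.1 From One Buyer to Many

Fix a deterministic vector $\zeta\in\mathbb R^k$, and set
$$T^*=\mathrm{Best}(z),\qquad T_\zeta=\mathrm{Best}(\hat z+\zeta),\qquad L_\zeta=z[T^*]-z[T_\zeta].$$
Say that buyer $i$ is *blamed* if $T^*$ and $T_\zeta$ disagree on $i$ and $|\hat z_i-z_i|\ge L_\zeta/(4r)$.

**Lemma 9 (Blame).** If $L_\zeta>2\|\zeta\|_1$, then some buyer is blamed. For every $i$ and $s>0$,
$$\Pr[i\text{ is blamed},\ L_\zeta>s]\le\frac{Cr^3}{ns^2},\qquad \mathbb E\big[L_\zeta\mathbf 1\{i\text{ is blamed},\ L_\zeta>s\}\big]\le\frac{Cr^3}{ns}.$$

*Proof.* Optimality of $T_\zeta$ gives
$$L_\zeta\le\|\zeta\|_1+\sum_{i\in T^*\triangle T_\zeta}|\hat z_i-z_i|.$$
The sum has at most $2r$ terms, which proves the first claim.

Fix $i$. Let $T'$ be the first maximizer of $z$ among feasible sets containing $i$. Let $T''$ be the first maximizer of $\hat z+\zeta$ among feasible sets avoiding $i$. Neither set depends on $(z_i,\hat z_i)$. Hence the level
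$$w=c_i+z[T'']-z[T'\setminus\{i\}]$$
is independent of buyer $i$'s samples and value.

On the event $i\in T^*\setminus T_\zeta$, we have $T^*=T'$ and $T_\zeta=T''$, so $L_\zeta=\varphi_i(v_i)-w$. Condition on the other buyers and apply Lemma 8(2) with $\lambda=4r$.

The case $i\in T_\zeta\setminus T^*$ is the same, with "containing" and "avoiding" exchanged. There $L_\zeta=w'-\varphi_i(v_i)$ for another independent level $w'$. This proves the probability bound. Integrating it gives the expectation bound. ∎

To bound the ironing loss, condition on the other buyers and apply Lemma 8(3) at the cost $w_i$ of Lemma 6. For $t\in(0,1]$ this gives
$$\mathbb E\,g_i(\tau_i)\le2t\Pr[i\in\hat T,\ m_i(\hat z)\le3t]+\frac C{nt}.\tag{5}$$

**Theorem 10 (Near-Ties Control the Learning Curve).** For all $D$, $c$, $n$ and $t\in(0,1]$,
$$\epsilon_n(\mathrm{EM},D,c)\le t\sum_{i=1}^k\Pr\big[|m_i(z)|\le t\big]+\frac{Ck^2r^3}{nt}.$$

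*Proof.* Put $s=t/8$. The first term of (4) is $\mathbb EL_0$. If $0<L_0\le s$, then by (3) some buyer has $|m_i(z)|\le s$. Lemma 9 therefore gives
$$\mathbb EL_0\le s\sum_i\Pr[|m_i(z)|\le s]+\frac{Ckr^3}{ns}.$$

For the ironing terms, suppose that $i\in\hat T$ and $m_i(\hat z)\le3s$. Let $\zeta=-4s\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. Then $i\notin T_\zeta$. So one of $\hat T$ and $T_\zeta$ disagrees with $T^*$ on $i$, and (3) gives $\max\{L_0,L_\zeta\}\ge|m_i(z)|$.

By Lemma 9, each of these two losses exceeds $8s$ with probability at most $Ckr^3/(ns^2)$. Thus
$$\Pr[i\in\hat T,\ m_i(\hat z)\le3s]\le\Pr[|m_i(z)|\le8s]+\frac{Ckr^3}{ns^2}.$$
Insert this into (5) with $s$ in place of $t$, sum over $i$, and use (4). ∎

### 5.2 Upper Bound for Bounded Support

*Proof of Theorem 1(1) and of the upper bound in Theorem 3.* Let $0<\beta\le1$. For a probability measure $\mu$ on $\mathbb R$, define
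$$N_\beta(\mu)=\Big\{u:\ \sup_{0<t\le1}t^{-\beta}\mu([u-t,u+t])=\infty\Big\}.$$

This set has $\beta$-dimensional Hausdorff measure zero. To see this, fix $\Lambda>0$. Each point of the set is the center of an interval, of some radius $t\le1$, with mass greater than $\Lambda t^\beta$. By Vitali's covering lemma, there is a disjoint subfamily whose fivefold enlargements cover the set. Its radii satisfy $\sum t^\beta\le1/\Lambda$, and $\Lambda$ is arbitrary.

For distinct $T,T'\in\mathcal F$, let $\mu_{T,T'}$ be the law of
$$\sum_{i\in T}\varphi_i(v_i)-\sum_{i\in T'}\varphi_i(v_i).$$
This law does not depend on $c$. Call $c$ *exceptional* if $c[T]-c[T']\in N_\beta(\mu_{T,T'})$ for some such pair.

The exceptional costs lie in a finite union of invertible linear images of sets $N_\beta(\mu_{T,T'})\times\mathbb R^{k-1}$. They therefore have Hausdorff dimension at most $k-1+\beta$. For $\beta=1$ they have Lebesgue measure zero.

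Each margin $m_i(z)$ equals $z[T]-z[T']$ for some distinct $T,T'$. Hence, if $c$ is not exceptional, $\Pr[|m_i(z)|\le t]=O(t^\beta)$. Theorem 10 with $t=n^{-1/(2+\beta)}$ now gives
$$\epsilon_n(\mathrm{EM},D,c)=O\big(n^{-(1+\beta)/(2+\beta)}\big).\qquad∎$$

**Remark.** The proof shows that one generic parameter can be enough. Suppose there is a single item and $c_i=\lambda\theta_i$, where the $\theta_i$ are distinct positive numbers, such as delivery distances. Then the rate $O(n^{-2/3})$ holds for almost every $\lambda>0$.

### 5.3 Upper Bound in Terms of the Support

*Proof of the upper bound in Theorem 4.* Let $\beta=\beta(\alpha)$, and let $\bar v$ be the top of the support of $D$. For $c\ge\bar v$ the learning curve is zero. For $w<\bar v$ we have $\pi^*(w)>0$. It follows that $p(w)\in X$, since a price outside the support can be raised without losing a sale.

For $0\le w<w'<\bar v$, optimality of $p(w')$ gives
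$$(p(w')-w')\big(q(w)-q(w')\big)\le\big(p(w')-p(w)\big)q(w).$$
Also $p(w')-w'\ge\pi^*(w')$. Using (1), for $0<c<\bar v$ and small $t$ we obtain
$$\Pr[|\varphi-c|\le t]\le q(c-2t)-q(c+2t)\le\frac{p(c+2t)-p(c-2t)}{\pi^*(c+2t)}.$$
With one buyer the margin is $\varphi-c$. So Theorem 10 shows that such a $c$ can be $\alpha$-slow only if
$$p(c+t)-p(c-t)>t^\beta\tag{6}$$
for infinitely many $t\in\{2^{-1},2^{-2},\dots\}$.

Fix $d'>d$. Write $X=\bigcup_jX_j$, where for all $\delta\le1$ every $\delta$-separated subset of $X_j$ has at most $C_j\delta^{-d'}$ points. Let $E_{j,t}$ be the set of $c\in[t,\bar v-t)$ that satisfy (6) and $p(c)\in X_j$.

Take a maximal $t$-separated subset $w_1<\dots<w_N$ of $E_{j,t}$. By monotonicity,
$$p(w_{l+2})-p(w_l)\ge p(w_{l+1}+t)-p(w_{l+1}-t)>t^\beta.$$
So $p(w_1),p(w_3),\dots$ are $t^\beta$-separated points of $X_j$, and $N\le2C_jt^{-\beta d'}$. The set $E_{j,t}$ is covered by $N$ intervals of length $2t$.

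For $s>\beta d'$, the sum of $t^{s-\beta d'}$ over dyadic $t$ converges. Hence the costs that lie in $E_{j,t}$ for infinitely many dyadic $t$ have Hausdorff dimension at most $\beta d'$. Take the union over $j$ and let $d'\downarrow d$. ∎

### 5.4 Upper Bound for Unbounded Support

*Proof of Corollary 2.* We use capped empirical maximization, as in [HKMV26]. Replace each sample by its minimum with $n^{1/4}$, and post $\hat p(c)$.

For one buyer, $\mathrm{EM}$ also posts $\hat p(c)$. After rescaling, Theorem 1 applies to $\min\{v,H\}$ for each positive integer $H$. We discard the countably many resulting null sets of costs. This settles bounded distributions, so assume that $S(p)>0$ for all finite $p$.

Let $\rho=\limsup_{p\to\infty}pS(p)$. For every $c$ we have $\limsup_{p\to\infty}\pi_c(p)=\rho$, and thus $\pi^*(c)\ge\rho$. If the optimum at $c$ is attained, then $\pi^*(c')>\pi^*(c)$ for all $c'<c$. So all but at most one of the costs with an attained optimum satisfy $\pi^*(c)>\rho$.

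Fix such a $c$. Choose an integer $H>c$ and $\gamma>0$ such that $\pi_c(p)\le\pi^*(c)-\gamma$ for all $p\ge H$. Let $n^{1/4}\ge H$. By the DKW inequality, except with probability $2e^{-2\gamma^2\sqrt n/9}$, every price in $[0,n^{1/4}]$ has empirical profit within $\gamma/3$ of its true profit.

On that event, the learner posts a price below $H$, and it is the price that $\mathrm{EM}$ posts for $\min\{v,H\}$. The two problems have the same optimal profit. Off the event, the loss is at most $\pi^*(c)$. The rate $O(n^{-2/3})$ follows. ∎

## 6 Universal Lower Bounds

### 6.1 Uniform Lower Bound for Staircases

Fix $a\in(0,1/2]$. A *staircase* is specified by prices and breakpoints
$$2a\le y_1<\dots<y_M\le1,\qquad 0<b_1<\dots<b_{M-1}\le a.$$
For $j<M$, put
$$\delta_j=y_{j+1}-y_j,\qquad h_j=\frac{\delta_j}{y_{j+1}-b_j}.$$
To draw a value, scan the prices upward and stop at $y_j$ with probability $h_j$. If the scan reaches $y_M$, stop there. Note that $\delta_j\le h_j\le\delta_j/a$ and $1-h_j\ge a$.

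A direct calculation gives
$$\pi_w(y_{j+1})-\pi_w(y_j)=S(y_j)\,h_j\,(w-b_j).$$
Hence $p(w)\le y_j$ when $w<b_j$, and $p(w)>y_j$ when $w>b_j$. Taking $w=a$ also gives $S(y_M)\ge\pi_a(y_M)\ge\pi_a(y_1)\ge a$. Therefore
$$\varphi(y_j)=b_j,\qquad \Pr[v=y_j]\ge a\delta_j\qquad(j<M).\tag{7}$$

The *$\gamma$-dilution* of a staircase draws from it with probability $\gamma\in(0,1]$ and has value $0$ otherwise. Dilution does not change $\varphi$. Also $\varphi(0)=0$ for every distribution.

Suppose $D$ has finite support and $D_i$ is a diluted staircase. Consider the profile $y_j\mathbf e_i$, where $j<M$ and all other buyers have value $0$. A mechanism *errs* at this profile if it serves $i$ although $b_j<c_i$, or does not serve $i$ although $b_j>c_i$.

At this profile the other buyers have $z_l\le0$. So an error loses at least $|b_j-c_i|$ in virtual surplus. Parts 1 and 3 of Lemma 6 give
$$\epsilon_n(\mathcal A,D,c)\ge\sum D(y_j\mathbf e_i)\,|b_j-c_i|\,\Pr[\mathcal A\text{ errs at }y_j\mathbf e_i],\tag{8}$$
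where the sum is over any collection of distinct profiles of this form.

**Lemma 11 (Gadget).** Let $D^-$ and $D^+$ be product distributions whose $i$th marginals are $\gamma$-diluted staircases. Suppose they are identical except that $b_j=u-t$ in $D^-$ and $b_j=u+2t$ in $D^+$. Let $c_i\in[u,u+t)$ and $n\le2/(\gamma\delta_jt^2)$.

Then $|b_j-c_i|\ge t$ in both distributions. For any learner, the probabilities of erring at $y_j\mathbf e_i$ under $D^-$ and under $D^+$ sum to at least $2\kappa$, where $\kappa=\frac14e^{-18/a^5}$.

*Proof.* Only the stopping probability at $y_j$ differs, and $|h_j^+-h_j^-|\le3t\delta_j/a^2$. By the chain rule,
$$\mathrm{KL}(D^-\|D^+)\le\gamma\,\frac{(h_j^+-h_j^-)^2}{h_j^+(1-h_j^+)}\le\frac{9\gamma\delta_jt^2}{a^5}.$$
The divergence between the laws of $n$ samples is thus at most $18/a^5$. Serving $i$ is an error under $D^-$, and not serving her is an error under $D^+$. Now apply the Bretagnolle–Huber inequality (see the appendix). ∎

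### 6.2 One Distribution for Almost All Costs

Let $Y\subseteq[2a,1]$ be nonempty, and let $R$ be a positive function on $\mathbb N$. Let $\nu$ be a probability measure on $(0,a)\times[0,1]^{k-1}$ whose first marginal has no atoms.

A *cell* is an interval $[lt,(l+1)t)$ with $l\in\mathbb Z$. The mass of an interval always refers to the first coordinate. Let $N(t)$ be the number of cells of length $t$ with positive $\nu$-mass.

The following condition says that $Y$ has room for one gadget per cell just below each of its points.

> **(★)** For all $y\in Y$ and $\rho,\Lambda>0$, there are arbitrarily small $t>0$ with the following property. The set $Y\cap(y-\rho,y]$ contains $N(t)+1$ points, the largest being $y$, such that each gap $\delta$ between consecutive points satisfies $\delta t\ge\Lambda R(\lceil1/(\delta t^2)\rceil)$.

**Proposition 12.** Assume (★). For every learner $\mathcal A$ there is a distribution $D$, with $D_1$ concentrated on a countable subset of $Y$ and all other values equal to $0$, such that
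$$\limsup_n\frac{\epsilon_n(\mathcal A,D,c)}{R(n)}=\infty\quad\text{for $\nu$-almost every }c.$$

*Proof.* We construct staircases $\mathcal E^0,\mathcal E^1,\dots$ with prices in $Y$. We identify each with the product distribution in which the other buyers have value $0$.

Stage $\ell$ receives $\mathcal E^{\ell-1}$, a tolerance $\eta_\ell>0$ and a measure $\nu^\ell\le\nu$. We start with a point mass $\mathcal E^0$, with $\eta_1=1$, and with $\nu^1=\nu$.

**Choosing the Cells.** Let $\mathcal E^{\ell-1}$ have prices $y_1,\dots,y_M$. Put $I_j=(b_{j-1},b_j)$, with $b_0=0$ and $b_M=a$. Choose $\rho>0$ smaller than every gap between these prices and such that $2M\rho/a\le\eta_\ell$.

For each $j$, apply (★) to $y_j$ with this $\rho$ and with $\Lambda=2\ell/(a\kappa)$. The scale $t$ may depend on $j$. Take $t\le1/\ell$ so small that the cells satisfying
$$[(l-1)t,(l+2)t]\subset I_j$$
carry at least half of the $\nu^\ell$-mass of $I_j$. Among them, keep the cells of positive mass in the heaviest residue class of $l$ modulo $4$.

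The enlarged intervals $[(l-1)t,(l+2)t]$ of the kept cells are disjoint. Over all $j$, the kept cells carry at least $1/8$ of the mass of $\nu^\ell$.

**Refining the Staircase.** Suppose $m$ cells were kept in $I_j$, so that $m\le N(t)$. Insert as new prices the $m$ points supplied by (★) that lie immediately below $y_j$. Match them to the kept cells in increasing order.

Give the price matched to $[lt,(l+1)t)$ either the breakpoint $(l-1)t$ or the breakpoint $(l+2)t$. Old prices keep their breakpoints. Every set of choices yields a staircase.

The new stopping probabilities sum to at most $M\rho/a$, and each old one changes by at most $\rho/a$. Coupling the two scans shows that the new staircase is within $\eta_\ell$ of $\mathcal E^{\ell-1}$ in total variation.

**Picking the Breakpoints.** Make the choices by independent fair coins. Suppose $c_1$ lies in a kept cell of length $t$, and let $\delta$ be the gap above the matched price. Set $n(c)=\lceil1/(\delta t^2)\rceil$. Then $\ell\le n(c)\le2/(\delta t^2)$.

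Fix all coins except the one for this cell. By Lemma 11, (7) and (8), one outcome of that coin makes the learner's gap at sample size $n(c)$ at least
$$a\delta\cdot t\cdot\kappa\ \ge\ 2\ell R(n(c)).$$
Average over $c$. We obtain a choice $\mathcal E^\ell$ and a set $K_\ell$, carrying at least $1/16$ of the mass of $\nu^\ell$, such that
$$\epsilon_{n(c)}(\mathcal A,\mathcal E^\ell,c)\ge2\ell R(n(c))\qquad\text{for all }c\in K_\ell.$$

Let $\nu^{\ell+1}$ be $\nu^\ell$ with its density halved on $K_\ell$. Choose $\eta_{\ell+1}\le\eta_\ell/2$ such that $4k(n+2)\eta_{\ell+1}\le R(n)$ for each of the finitely many sample sizes $n$ used at this stage.

**Passing to the Limit.** The staircases converge in total variation to a distribution $D$, and $\mathrm{TV}(D,\mathcal E^\ell)\le2\eta_{\ell+1}$.

The profit at any profile lies in $[-k,k]$. So $\epsilon_n$ is $2k(n+2)$-Lipschitz in the distribution with respect to total variation. Consequently,
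$$\epsilon_{n(c)}(\mathcal A,D,c)\ge\ell R(n(c))\qquad\text{for all }c\in K_\ell.$$

Finally,
$$\int2^{-\#\{l\le\ell\,:\ c\in K_l\}}\,d\nu(c)=\nu^{\ell+1}(\mathbb R^k)\le(31/32)^\ell\longrightarrow0.$$
Thus $\nu$-almost every $c$ lies in infinitely many of the sets $K_\ell$. ∎

### 6.3 Proofs of the Universal Lower Bounds

*Proof of Theorem 1(2).* Take $a=1/4$ and $Y=(1/2,1]$, and let $\nu$ be uniform on $(0,1/4)^k$. Then $N(t)\le1/t$ for small $t$.

To check (★), we may assume $\rho<y-1/2$. Use equally spaced points with $\delta=\rho t/2$. For $n=\lceil1/(\delta t^2)\rceil$,
$$\delta t\ge(\rho/2)^{1/3}n^{-2/3}.$$
This exceeds $\Lambda R(n)$ when $t$ is small. Proposition 12 completes the proof. ∎

*Proof of the lower bounds in Theorems 3 and 4.* We treat any $k$ and any closed $X\subseteq[0,1]$ with $d=\dim_PX>0$. Let $\beta=\beta(\alpha)$, and fix $s\in(0,1]$ with $s<\beta d$. Choose positive $d'<d$ and $\beta'<\beta$ with $s<\beta'd'$. Choose $a>0$ such that $X'=X\cap[2a,1]$ has packing dimension greater than $d'$. Define
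$$Y=\{y\in X':\ \dim_P(X'\cap(y-\rho,y])>d'\text{ for all }\rho>0\}.$$

Any union of intervals of the form $(y-\rho,y]$ equals the union of countably many of them. Indeed, this holds for their interiors, and only countably many right endpoints lie outside all the interiors. It follows that $\dim_P(X'\setminus Y)\le d'$. So $Y$ is nonempty, and $\dim_P(Y\cap(y-\rho,y])>d'$ for all $y\in Y$ and $\rho>0$.

Let $\nu$ be the product of an $s$-regular measure on $(0,a)$ and the uniform measure on $[0,1]^{k-1}$. We check (★) for $R(n)=n^{-\alpha}$.

For arbitrarily small $\delta_0$, the set $Y\cap(y-\rho,y]$ has a $\delta_0$-separated subset of size at least $\delta_0^{-d'}$. We may move its largest point to $y$. Put $t=\delta_0^{1/\beta'}$. Then $N(t)+1=O(\delta_0^{-s/\beta'})$, so there are enough points when $\delta_0$ is small.

Each gap satisfies $t^{\beta'}\le\delta\le1$. Hence $n=\lceil1/(\delta t^2)\rceil$ lies between $t^{-2}$ and $2t^{-2-\beta'}$, and
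$$\delta t\ge\frac1{nt}\ge\frac12\,n^{-(1+\beta')/(2+\beta')}.$$
Since $(1+\beta')/(2+\beta')<\alpha$, this exceeds $\Lambda n^{-\alpha}$ for small $t$.

Proposition 12 now gives a $D$ whose $\alpha$-slow set has full $\nu$-measure. By the mass distribution principle, this set has Hausdorff dimension at least $k-1+s$.

Taking $X=[0,1]$ and $s\uparrow\beta$ proves Theorem 3. Taking $k=1$ and $s\uparrow\min\{1,\beta d\}$ proves the formula in Theorem 4. If $\beta d>1$, we may take $s=1$, which gives a slow set of positive Lebesgue measure. Finally, $\beta(\alpha)d=1$ exactly when $\alpha=(1+d)/(1+2d)$. ∎

## 7 Bounds for Smoothed Costs

### 7.1 Upper Bound

Averaging Theorem 10 over the costs would give a suboptimal dependence on $k$. We instead give each buyer her own scale.

*Proof of Theorem 5(1).* Write $c_i=\bar c_i+u_i$. Fix $t\in(0,1]$ and put $t_i=t\sqrt{u_i/\sigma}$, so that $\mathbb E[1/t_i]=2/t$.

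We first show that, for every fixed $\theta\in\mathbb R$,
$$\mathbb E\big[t_i\mathbf 1\{|\theta-u_i|\le3t_i,\ u_i\le2\theta\}\big]\le\frac{12t^2}\sigma\Pr[u_i<\theta].\tag{9}$$
On the event in (9), we have $t_i\le t^*:=t\sqrt{2\Pr[u_i<\theta]}$. The event therefore has probability at most $6t^*/\sigma$, which proves (9).

**Misallocation.** By Lemma 9 and (3),
$$L_0\le\frac{2t^2}\sigma+\sum_iL_0\mathbf 1\{i\text{ is blamed},\ L_0>t_i\}+\sum_it_i\mathbf 1\Big\{|m_i(z)|\le t_i,\ t_i>\frac{2t^2}\sigma\Big\}.$$
Conditioning on $c$ and applying Lemma 9 bounds the expectation of the first sum by $Ckr^3/(nt)$.

For the second sum, write $m_i(z)=\theta-u_i$, where $\theta$ is independent of $u_i$. The condition $t_i>2t^2/\sigma$ implies $t_i<u_i/2$. Together with $|\theta-u_i|\le t_i$, this gives $u_i\le2\theta$. By (9), the expectation of the second sum is at most
$$\frac{12t^2}\sigma\sum_i\Pr[m_i(z)>0]\le\frac{12rt^2}\sigma.$$

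**Ironing.** Given $c$, apply (5) with $t_i$. Write $m_i(\hat z)=\theta-u_i$, where again $\theta$ is independent of $u_i$. If $i\in\hat T$, then $u_i\le\theta$. So (9) applies, and
$$\sum_i\mathbb E\,g_i(\tau_i)\le\frac{24rt^2}\sigma+\frac{Ck}{nt}.$$

By (4), the averaged gap is at most
$$C\Big(\frac{rt^2}\sigma+\frac{kr^3}{nt}\Big).$$
Take $t=(kr^2\sigma/n)^{1/3}$. If this exceeds $1$, the claimed bound follows from the trivial bound $\epsilon_n\le r$. ∎

### 7.2 Lower Bound

*Proof of Theorem 5(2).* Put
$$a=\frac14,\qquad t=\Big(\frac{k\sigma}n\Big)^{1/3}\le\frac\sigma8,\qquad \delta=\frac t\sigma,\qquad m=\Big\lfloor\frac\sigma{4t}\Big\rfloor.$$
Each buyer's distribution is the $(1/k)$-dilution of a staircase with prices $y_j=\frac12+(j-1)\delta$ for $j\le m+1$. Independently for each buyer and each $j\le m$, choose $b_j$ uniformly from $\{(4j-3)t,\ 4jt\}$.

Let $J_j=[(4j-2)t,(4j-1)t)$. The cost $c_i$ lies in some $J_j$ with probability $mt/\sigma\ge1/8$. In that case Lemma 11 applies, because $n=k/(\delta t^2)$. Averaged over the breakpoints, the learner then errs at $y_j\mathbf e_i$ with probability at least $\kappa$.

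By (7), this profile has probability at least
$$\frac{a\delta}k\Big(1-\frac1k\Big)^{k-1}\ge\frac{a\delta}{ek}.$$
Sum (8) over the buyers. The gap, averaged over costs and breakpoints, is at least
$$\frac{a\kappa}{8e}\,\delta t=\frac{a\kappa}{8e}\,(k/n)^{2/3}\sigma^{-1/3}.$$
Some fixed choice of breakpoints attains at least this average. ∎

## References

- [AL98] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
- [BV06] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- [BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
- [CLSW21] D. Coey, B. Larsen, K. Sweeney and C. Waisman. Scalable optimal online auctions. *Marketing Science*, 2021.
- [CR14] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.
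- [DLS26] Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.
- [DHP16] N. Devanur, Z. Huang and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.
- [DHZ23] N. Durvasula, N. Haghtalab and M. Zampetakis. Smoothed analysis of online non-parametric auctions. *EC*, 2023.
- [Fal14] K. Falconer. *Fractal Geometry*, 3rd edition. Wiley, 2014.
- [GN17] Y. Gonczarowski and N. Nisan. Efficient empirical revenue maximization in single-parameter auction environments. *STOC*, 2017.
- [Gro85] P. Groeneboom. Estimating a monotone density. *Proc. Berkeley Conference in Honor of Neyman and Kiefer*, 1985.
- [GHZ19] C. Guo, Z. Huang and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.
- [HKMV26] S. Hanneke, A. Kalavasis, S. Moran and G. Velegkas. On the learning curves of revenue maximization. arXiv:2604.26922, 2026.
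- [HM26] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
- [HMR15] Z. Huang, Y. Mansour and T. Roughgarden. Making the most of your samples. *EC*, 2015.
- [KP90] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.
- [MT99] E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 1999.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- [MVV87] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- [Mye81] R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
- [PSW19] A. Psomas, A. Schvartzman and S. M. Weinberg. Smoothed analysis of multi-item auctions with correlated values. *EC*, 2019.
- [ST04] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

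## Appendix: Probability Inequalities

**DKW Inequality [Mas90].** The empirical distribution function $F_n$ of $n$ independent samples from $F$ satisfies $\Pr[\|F_n-F\|_\infty>x]\le2e^{-2nx^2}$ for all $x>0$.

**Bretagnolle–Huber Inequality [Tsy09, Chapter 2].** For probability measures $P,Q$ and any event $A$, we have $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

**Lemma 13.** Let $G$ be the empirical distribution function of $n$ uniform variables, and let $\xi(u)=G(u)-u$. For $q_0\in[0,1]$ and $t\in(0,1]$,
$$\mathbb E\sup_{u\in[0,1]}\Big(|\xi(u)-\xi(q_0)|-\frac t4|u-q_0|\Big)\le\frac C{nt}.$$

*Proof.* Let $\omega(y)$ be the supremum of $|\xi(u)-\xi(q_0)|$ over $u\in[0,1]$ with $|u-q_0|\le y$.

Consider the part of this window on one side of $q_0$. Let its length be $y'\le y$, and let $B\sim\mathrm{Bin}(n,y')$ be the number of samples in it. The supremum on this side is at most
$$\frac Bn\,K+\Big|\frac Bn-y'\Big|,$$
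where $K$ is the Kolmogorov distance between the empirical law of these $B$ points and the uniform law on that side. The first term is read as zero if $B=0$.

The DKW inequality gives $\mathbb E[B^4K^4\mid B]\le CB^2$. With the binomial moment bounds, this yields
$$\mathbb E\,\omega(y)^4\le C\Big(\frac{y^2}{n^2}+\frac y{n^3}\Big)\le\frac{Cy^2}{n^2}\qquad\text{for }y\ge1/n.$$

Put $y_j=2^j/(nt^2)$. The supremum in the lemma is at most
$$\omega(y_0)+\sum_{j\ge1}\Big(\omega(y_j)-\frac{ty_j}8\Big)^+\le\omega(y_0)+\sum_{j\ge1}\frac{\omega(y_j)^4}{(ty_j/8)^3}.$$
The first term has expectation at most $C\sqrt{y_0/n}=C/(nt)$. The $j$th summand has expectation at most $C2^{-j}/(nt)$. Summing over $j$ proves the lemma. ∎
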